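# A Short Proof of the Relations between Lipschitzian Error Bounds for Nonsmooth Composite Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an equation $\Phi(H(x))=0$ with locally Lipschitz continuous mappings between Euclidean spaces, Fischer, Izmailov and Jelitte related five local properties of a solution $x^*$: three error bound conditions, a metric subregularity condition, and a subtransversality condition. The five are equivalent if $\|\Phi\|$ provides a local error bound at $H(x^*)$, and they split into two groups of equivalent properties in general. We give a short, self-contained proof of this theorem under its original assumptions. One estimate for the distance to a subset of the graph of $H$ turns all five properties into upper bounds for the same function. Each implication then follows from a substitution or a single inequality. The proof also identifies the exact condition separating the two groups.

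**Keywords.** Lipschitzian error bound; Nonsmooth composite equation; Slack variable; Metric subregularity; Subtransversality

**AMS classification.** 49J52; 49J53

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $f:\mathbb R^n\to[0,\infty]$, and $u^*\in f^{-1}(0)\cap\Omega$. Following [1], $f$ provides a *local $\Omega$-error bound* at $u^*$ if, for some $c>0$,

$$\operatorname{dist}[u,f^{-1}(0)\cap\Omega]\le c\,f(u)\quad\text{for all }u\in\Omega\text{ near }u^*.$$

For $\Omega=\mathbb R^n$, one speaks of a *local error bound*. All norms and distances are Euclidean.

A composite equation $\Phi(H(x))=0$ can be treated directly, with a slack variable $\sigma=H(x)$, as a constrained equation, as an inclusion, or as the problem of intersecting two sets. Each formulation has its own error bound property. The main result of Fischer, Izmailov and Jelitte [1, Theorem 4.1] relates these five properties when $H$ and $\Phi$ are locally Lipschitz continuous.

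Several of the relations have predecessors. As noted in [1], the passage to slack variables was treated by Tseng [2, Lemma 3.5] for the natural residual of a nonlinear complementarity problem; see also [3] for complementarity systems. Connections between regularity of mappings and (sub)transversality of sets are developed by Ioffe [4, Section 6], [5, Theorem 7.12], and by Kruger, Luke and Thao [6]. Gfrerer and Ye [7, Proposition 3] show, for Lipschitzian data, that metric subregularity is preserved when a generalized equation is rewritten as an inclusion into a graph.

The only proof of the complete theorem known to us is the one in [1]. It passes through a sum rule (Lemma 2.3), a theorem on constrained error bounds (Theorem 2.7), a composition rule (Theorem 2.10), and a theorem on set-valued mappings (Theorem 2.13). We use none of these, nor any other cited result. Instead of comparing the formulations pair by pair, we first remove the distances in the product space from all of them at once.

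Section 2 contains the estimate that does this, and Section 3 proves the theorem. Section 4 gives two further applications, neither of which is needed for the main proof.

## 2. A Distance Estimate for Lipschitzian Graphs

We recall the two remaining notions.

**Definition 2.1.** Closed sets $A,B\subset\mathbb R^n$ are *subtransversal* at $u^*\in A\cap B$ if, for some $c>0$ and all $u$ near $u^*$,

$$\operatorname{dist}[u,A\cap B]\le c\,(\operatorname{dist}[u,A]+\operatorname{dist}[u,B]).$$

**Definition 2.2.** A mapping $\Sigma:\mathbb R^p\rightrightarrows\mathbb R^m$ with $0\in\Sigma(x^*)$ is *metrically subregular* at $x^*$ for $0$ if, for some $c>0$ and all $x$ near $x^*$,

$$\operatorname{dist}[x,\Sigma^{-1}(0)]\le c\,\operatorname{dist}[0,\Sigma(x)].$$

Throughout, $H:\mathbb R^p\to\mathbb R^m$ is locally Lipschitz continuous, $L$ is a Lipschitz constant for $H$ near a given point $x^*$, and

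$$u^*:=(x^*,H(x^*)),\qquad r=r(x,\sigma):=\|H(x)-\sigma\|,\qquad G_T:=\{(\xi,H(\xi))\mid\xi\in T\}\quad(T\subset\mathbb R^p).$$

We write $f\lesssim g$ if $f\le c\,g$ holds near $u^*$ for some $c>0$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. For functions of $x$ alone, this refers to a neighborhood of $x^*$.

If $A$ is closed, $a^*\in A$, and $\bar a$ is a nearest point of $A$ to $a$, then

$$\|\bar a-a^*\|\le\|\bar a-a\|+\|a-a^*\|\le2\|a-a^*\|.\tag{1}$$

This keeps all nearest points used below inside the neighborhoods where the local estimates apply.

**Lemma 2.3.** *For every closed set $T\subset\mathbb R^p$ containing $x^*$,*

$$\operatorname{dist}[(x,\sigma),G_T]\asymp\operatorname{dist}[x,T]+r.$$

**Proof.** Let $(x,\sigma)$ be near $u^*$. If $\xi$ is a nearest point of $T$ to $x$, then

$$\operatorname{dist}[(x,\sigma),G_T]\le\|x-\xi\|+\|H(x)-H(\xi)\|+r\le(1+L)\operatorname{dist}[x,T]+r.$$

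If instead $(\xi,H(\xi))$ is a nearest point of the closed set $G_T$ to $(x,\sigma)$, then

$$\operatorname{dist}[x,T]+r\le\|x-\xi\|+\|H(x)-H(\xi)\|+\|H(\xi)-\sigma\|\le(2+L)\operatorname{dist}[(x,\sigma),G_T].$$

In both cases $\xi$ is near $x^*$ by (1), which justifies the use of $L$. □

The lemma is a metric form of the classical device of straightening a graph: the locally bi-Lipschitz map $(x,\sigma)\mapsto(x,\sigma-H(x))$ sends $G_T$ to $T\times\{0\}$. The case $T=\mathbb R^p$ is folklore, and the first inequality occurs within the proofs of [1, Theorems 2.10 and 2.13].

## 3. Error Bounds for Nonsmooth Composite Equations

We now state and prove [1, Theorem 4.1].

**Theorem 3.1.** *Let $H:\mathbb R^p\to\mathbb R^m$ and $\Phi:\mathbb R^m\to\mathbb R^q$ be locally Lipschitz continuous, and let $\Phi(H(x^*))=0$. Put $Z:=\Phi^{-1}(0)$, $\Omega:=\mathbb R^p\times Z$, and*

$$\mathscr F(x,\sigma):=H(x)-\sigma,\qquad\Upsilon(x,\sigma):=(H(x)-\sigma,\ \Phi(\sigma)),\qquad\Sigma(x):=H(x)-Z.$$

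*With $u^*=(x^*,H(x^*))$, the properties*

- *(a) $\|\Phi\circ H\|$ provides a local error bound at $x^*$,*
- *(b) $\|\Upsilon\|$ provides a local error bound at $u^*$,*
- *(c) $\|\mathscr F\|$ provides a local $\Omega$-error bound at $u^*$,*
- *(d) $\Sigma$ is metrically subregular at $x^*$ for $0$,*
- *(e) $\operatorname{gph}H$ and $\Omega$ are subtransversal at $u^*$*

*satisfy (a) ⇔ (b) ⇒ (c) ⇔ (d) ⇔ (e). All five are equivalent whenever $\|\Phi\|$ provides a local error bound at $H(x^*)$.*

**Proof.** Put $S:=H^{-1}(Z)$ and $d(x):=\operatorname{dist}[x,S]$. The sets $Z$, $S$, $\Omega$ and $\operatorname{gph}H$ are closed, and

$$(\Phi\circ H)^{-1}(0)=\Sigma^{-1}(0)=S,\qquad\Upsilon^{-1}(0)=\mathscr F^{-1}(0)\cap\Omega=\operatorname{gph}H\cap\Omega=G_S.$$

Lemma 2.3, with $T=S$ and $T=\mathbb R^p$, gives

$$\operatorname{dist}[(x,\sigma),G_S]\asymp d(x)+r,\qquad\operatorname{dist}[(x,\sigma),\operatorname{gph}H]\asymp r.$$

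Also, $\|\Upsilon(x,\sigma)\|\asymp\|\Phi(\sigma)\|+r$ and $\operatorname{dist}[(x,\sigma),\Omega]=\operatorname{dist}[\sigma,Z]$. Hence the five properties read

$$
\begin{aligned}
&\text{(a)}\quad d(x)\lesssim\|\Phi(H(x))\|, &\qquad&\text{(b)}\quad d(x)\lesssim\|\Phi(\sigma)\|+r,\\
&\text{(d)}\quad d(x)\lesssim\operatorname{dist}[H(x),Z], &&\text{(e)}\quad d(x)\lesssim\operatorname{dist}[\sigma,Z]+r,\\
& &&\text{(c)}\quad d(x)\lesssim r\quad\text{for }\sigma\in Z.
\end{aligned}
$$

In (b), (c) and (e), we have dropped the summand $r$ on the left, since it is bounded by the right-hand side.

(a) ⇔ (b) and (d) ⇔ (e): Let $\psi$ be $\|\Phi\|$ or $\operatorname{dist}[\cdot,Z]$, respectively. Lipschitz continuity of $\psi$ near $H(x^*)$ gives $\psi(H(x))\lesssim\psi(\sigma)+r$, which proves "⇒". For "⇐", take $\sigma=H(x)$.

(b) ⇒ (c) and (e) ⇒ (c): Take $\sigma\in Z$, where $\psi$ vanishes.

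(c) ⇒ (d): Take for $\sigma$ a nearest point of $Z$ to $H(x)$. Then $r=\operatorname{dist}[H(x),Z]$, and $\sigma\to H(x^*)$ as $x\to x^*$ by (1).

Finally, a local error bound for $\|\Phi\|$ at $H(x^*)$ yields

$$\operatorname{dist}[H(x),Z]\lesssim\|\Phi(H(x))\|,\tag{2}$$

and then (d) implies (a). □

**Remark 1.** The argument for (a) ⇔ (b) is that of [1, Theorem 2.10], with the distance computation moved into Lemma 2.3. The saving comes from the table. It shows that (d) ⇔ (e) is the same assertion as (a) ⇔ (b), applied to the residual $\operatorname{dist}[\cdot,Z]$, and that (c) is the common restriction of (b) and (e) to $\Omega$. Thus neither a sum rule nor a passage from constrained to penalized error bounds is needed.

## 4. Some Applications

### 4.1. The Gap between the Two Groups of Properties

In general, (c)–(e) do not imply (a)–(b), as $H(x)=x$, $\Phi(\sigma)=\sigma^2$, $x^*=0$ shows [1, Example 4.2]. Our proof uses the additional assumption on $\Phi$ only through (2), and this is exactly the missing condition.

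**Corollary 4.1.** *Let $H$, $\Phi$ and $x^*$ be as in Theorem 3.1, with no error bound assumed for $\|\Phi\|$. Then (a)–(e) all hold if and only if (2) and one of (c)–(e) hold.*

**Proof.** Conditions (d) and (2) give (a), so sufficiency follows from Theorem 3.1. For necessity, let $\xi$ be a nearest point of $S$ to $x$. Since $H(\xi)\in Z$, (1) and (a) give

$$\operatorname{dist}[H(x),Z]\le\|H(x)-H(\xi)\|\le L\,d(x)\lesssim\|\Phi(H(x))\|$$

for $x$ near $x^*$. □

Condition (2) is strictly weaker than the error bound for $\|\Phi\|$.

**Example 4.2.** Let $H(x):=(x,0)$ for $x\in\mathbb R$, $\Phi(\sigma):=(\sigma_1,\sigma_2^2)$ for $\sigma\in\mathbb R^2$, and $x^*:=0$. Then

$$d(x)=\operatorname{dist}[H(x),Z]=\|\Phi(H(x))\|=|x|,$$

so (2) and (a)–(e) hold. However, $\|\Phi(0,t)\|=t^2$ while $\operatorname{dist}[(0,t),Z]=|t|$, so $\|\Phi\|$ provides no local error bound at $H(x^*)$. □

### 4.2. Constraint Sets Depending on the Variable

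The method does not rely on the product structure of $\Omega$. For closed graphs and locally Lipschitz continuous mappings, it also gives the equivalence of the four metric statements in [1, Theorem 2.13].

**Proposition 4.3.** *Let $H:\mathbb R^p\to\mathbb R^m$ be locally Lipschitz continuous, let $C:\mathbb R^p\rightrightarrows\mathbb R^m$ have a closed graph $\Omega$, and let $H(x^*)\in C(x^*)$. With $\mathscr F(x,\sigma):=H(x)-\sigma$, the following are equivalent:*

- *(i) $H-C$ is metrically subregular at $x^*$ for $0$.*
- *(ii) $x\mapsto(x,H(x))-\Omega$ is metrically subregular at $x^*$ for $0$.*
- *(iii) $\|\mathscr F\|$ provides a local $\Omega$-error bound at $u^*$.*
- *(iv) $\operatorname{gph}H$ and $\Omega$ are subtransversal at $u^*$.*

**Proof.** Now put $S:=\{x\mid H(x)\in C(x)\}$, a closed set with $\operatorname{gph}H\cap\Omega=G_S$, and $d(x):=\operatorname{dist}[x,S]$. As before, Lemma 2.3 turns the statements into

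$$
\begin{aligned}
&\text{(i)}\quad d(x)\lesssim\operatorname{dist}[H(x),C(x)], &\qquad&\text{(iii)}\quad d(x)\lesssim r\quad\text{on }\Omega,\\
&\text{(ii)}\quad d(x)\lesssim\operatorname{dist}[(x,H(x)),\Omega], &&\text{(iv)}\quad d(x)\lesssim\operatorname{dist}[(x,\sigma),\Omega]+r,
\end{aligned}
$$

where $\operatorname{dist}[\cdot,\varnothing]:=+\infty$.

(ii) ⇔ (iv): Use $\operatorname{dist}[(x,H(x)),\Omega]\le\operatorname{dist}[(x,\sigma),\Omega]+r$ for "⇒", and $\sigma=H(x)$ for "⇐".

(ii) ⇒ (i) ⇒ (iii): We always have $\operatorname{dist}[(x,H(x)),\Omega]\le\operatorname{dist}[H(x),C(x)]$, and the latter distance is at most $r$ on $\Omega$.

(iii) ⇒ (ii): Here we use the nearest-point argument of [7, Proposition 3]. For $x$ near $x^*$, let $(\xi,\sigma)$ be a nearest point of $\Omega$ to $(x,H(x))$. It is near $u^*$ by (1). With the constant $c$ from (iii),

$$
\begin{aligned}
d(x)&\le\|x-\xi\|+c\,\|H(\xi)-\sigma\|\\
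&\le(1+cL)\|x-\xi\|+c\,\|H(x)-\sigma\|\\
&\le(1+cL+c)\operatorname{dist}[(x,H(x)),\Omega].\qquad\square
\end{aligned}
$$

## References

[1] Fischer A, Izmailov AF, Jelitte M. New sufficient and necessary conditions for constrained and unconstrained Lipschitzian error bounds. Preprint, version of May 21, 2024. See https://optimization-online.org/?p=29686.

[2] Tseng P. Growth behavior of a class of merit functions for the nonlinear complementarity problem. J Optim Theory Appl. 1996;89:17–37.

[3] Jelitte M. Sufficient conditions for Lipschitzian error bounds for complementarity systems. Preprint, Optimization Online; 2023.

[4] Ioffe AD. Metric regularity. Theory and applications – a survey. arXiv:1505.07920; 2015.

[5] Ioffe AD. Variational analysis of regular mappings: Theory and applications. Cham: Springer; 2017.

[6] Kruger AY, Luke DR, Thao NH. Set regularities and feasibility problems. arXiv:1602.04935; 2016.

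[7] Gfrerer H, Ye JJ. New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. arXiv:1611.07891; 2016.
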